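\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Online Stochastic Gradient Descent for Two-Layer Neural Networks\\ That Grow with the Data Stream}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online stochastic gradient descent (SGD) with a time-varying regularization parameter trains a two-layer network to the kernel rate without knowing the length $T$ of the data stream. Its width, however, has to be chosen in advance as a power of $T$. We ask whether the width can be made horizon-free as well. We append freshly initialized pairs of neurons during training, keep the neural tangent normalization, and use no penalty. We prove that growth then replaces regularization, averaging and overparameterization. First, the network follows regularized kernel SGD at all times, and growth at any exponent above $2r/(2r+1)$ gives the rate $T^{-2r/(2r+1)}$ under a source condition of order $r$. Second, under faster polynomial growth, subtracting the younger half of the last iterate from the older half gives the capacity-dependent minimax rate $T^{-2r/(2r+\beta)}$. Third, with a fixed max-norm constraint and a target in the tangent kernel space, the excess risk is $O(\log^2M_T/M_T)$ however slowly the width $M_T$ grows. This last result does not require lazy training.
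\end{abstract}

\section{Introduction}

A learning algorithm for streaming data should not need to know when the stream will end. For kernel methods, decaying step sizes and regularization parameters achieve this \cite{TY}. Cao, Guo and Shi \cite{CGS} carried the approach over to two-layer networks in the neural tangent kernel (NTK) regime \cite{JGH}. Their step size $\eta_t$ and regularization parameter $\lambda_t$ satisfy $\eta_t\lambda_t=1/(t+1)$ and do not involve the horizon $T$. The last iterate attains the rate $T^{-2r/(2r+1)}$, provided that the width is at least $T^{3+1/(2r+1)}$.

The horizon has therefore moved from the algorithm into the architecture. This leads to the question of the present paper.
\begin{center}
\emph{Can the width also be chosen online, and what does changing it do to the estimator?}
\end{center}
Two features of \cite{CGS} suggest an answer. Neurons are initialized in pairs whose outputs cancel, so a new pair can be appended at any moment. The output is divided by $\sqrt M$, so passing from width $M_t$ to $M_{t+1}$ multiplies the current function by $\sqrt{M_t/M_{t+1}}$. For $M_t\propto t^2$ this factor is $t/(t+1)$, which is exactly the factor $1-\eta_t\lambda_t$ of \cite{CGS}.

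\paragraph{Statistical rates at fixed width.}
Under source and capacity conditions with exponents $r$ and $\beta$, the minimax rate of kernel regression from $n$ samples is $n^{-2r/(2r+\beta)}$ \cite{CD}. Nitanda and Suzuki \cite{NS} attained it by averaged one-pass SGD with exponentially many neurons. Nguyen and M\"ucke attained it by batch gradient descent with about $n^{2r/(2r+\beta)}$ neurons \cite{NM1}, and later chose the width from the batch sample \cite{NM2}. Zhou et al.\ \cite{ZW} treat deep networks, with width about $n^{(2r+5)/(2r+\beta)}$ for multi-pass SGD. In each case the width depends on the final sample size and is fixed during a training run.

\paragraph{Growing models.}
Yuan, Savarese and Maire \cite{YSM} grow networks by adding cancelling copies of random neurons and rescaling the old weights. Their study is empirical, and our growth rule is a two-layer version of this idea. Convergence theory is available for growing \emph{linear} expansions, including doubly stochastic gradients \cite{Dai}, stochastic subspace correction \cite{GO} and sieve SGD \cite{ZS}. Greedy approximation \cite{Jones,Barron} shrinks the current function and adds a neuron chosen by global optimization. Wei et al.\ \cite{WL} inject random neurons into an infinite-width gradient flow. We know of no earlier learning rates for SGD on both layers of a randomly growing finite network.

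\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{Growth is regularization.} Unregularized SGD on a growing network follows a regularized kernel algorithm over the whole infinite stream (Theorem~\ref{thm1}). This gives the rate of \cite{CGS} with no horizon-dependent parameter, and with any width exponent above $2r/(2r+1)$ (Corollary~\ref{cor1}).
\item \textbf{Growth records the trajectory.} A change of output signs turns the last iterate into a tail average, although no average was ever stored. The resulting network attains the capacity-dependent minimax rate (Theorem~\ref{thm2}).
\item \textbf{Growth removes the need for overparameterization.} Under a max-norm constraint of any fixed radius at least one, arbitrarily slow unbounded growth makes SGD asymptotically as good as the best function in the NTK space, with an explicit rate (Theorem~\ref{thm3}).
\end{enumerate}

Section~\ref{sec2} describes the algorithm. Section~\ref{sec3} states and discusses the results, and Section~\ref{sec4} proves them. Two elementary lemmas are in Section~\ref{sec5}.

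\section{Preliminary}\label{sec2}

The samples $z_t=(x_t,y_t)$, $t\ge1$, are independent with law $\rho$. We write $g_\rho(x)=\E[y\mid x]$, and $\|\cdot\|_\rho$ for the $L^2$ norm of the input marginal $\rho_{\mathcal X}$. The excess risk of $g$ under the squared loss is $\|g-g_\rho\|_\rho^2$.

\subsection{Two-layer Neural Networks}

Let $b_1^{(0)},b_2^{(0)},\dots$ be independent of each other and of the samples, with the uniform law $\mu_0$ on $\mathbb S^{d-1}$. The $j$th pair of neurons, displaced from its initialization by $v=(a_\pm,b_\pm,c_\pm)\in\mathbb R^{2d+4}$, computes
\[
\psi_j(v)(x)=\frac1{\sqrt2}\sum_{\pm}(\pm1+a_\pm)\,\sigma\big((b_j^{(0)}+b_\pm)^\top x+\gamma c_\pm\big).
\]
In particular $\psi_j(0)=0$. The function $m^{-1/2}\sum_{j\le m}\psi_j(u_j)$ is the network of \cite{CGS}, with symmetric initialization and width $M=2m$.

\subsection{Online Stochastic Gradient Descent with Growth}

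Fix a deterministic nondecreasing sequence of positive integers $m_t$, and put $M_t=2m_t$ and $s_t=\sqrt{m_t}$. The network at time $t$ is
\[
g_t=\frac1{s_t}\sum_{j\le m_t}\psi_j(u_{j,t}).
\]
Let $P_D$ be the projection onto the ball of radius $D$ in $\mathbb R^{2d+4}$. We take $D=\infty$, so that there is no projection, except in Theorem~\ref{thm3}.

\begin{algorithm}[H]
\caption{Online SGD with growth}\label{alg}
\begin{algorithmic}[1]
\STATE Set $u_{j,1}=0$ for all $j$.
\FOR{$t=1,2,\dots$}
\STATE $u_{j,t+1}=P_D\big[u_{j,t}-\eta_t\,(g_t(x_t)-y_t)\,s_t^{-1}\nabla\psi_j(u_{j,t})(x_t)\big]$ for $j\le m_t$.
\STATE Append the pairs $m_t<j\le m_{t+1}$, with $u_{j,t+1}=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Neural Tangent Kernel}

Put $\varphi_j(x)=\nabla\psi_j(0)(x)$. The NTK is $k(x,x')=\E\langle\varphi_1(x),\varphi_1(x')\rangle$. Let $\HH$ be its reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. Let $L$ be its integral operator, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. On $\HH$ we have $L=\E\,k_x\otimes k_x$ and $\|f\|_\rho^2=\langle f,Lf\rangle_\HH$. By the feature-map description of $\HH$ \cite[Theorem 4.21]{SC}, each $f\in\HH$ has a representer $\zeta\in L^2(\mu_0;\mathbb R^{2d+4})$ with
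\begin{equation}\label{rep}
f(x)=\E\langle\varphi_j(x),\zeta(b_j^{(0)})\rangle,\qquad \E|\zeta(b_j^{(0)})|^2=\|f\|_\HH^2 .
\end{equation}

The \emph{reference SGD} uses the same samples as the network. It starts from $f_1=0$ and iterates
\begin{equation}\label{ref}
f_{t+1}=(1-\tilde\eta_t\lambda_t)f_t-\tilde\eta_t(f_t(x_t)-y_t)k_{x_t},\qquad
\tilde\eta_t=\frac{s_t}{s_{t+1}}\eta_t,\quad \tilde\eta_t\lambda_t=1-\frac{s_t}{s_{t+1}} .
\end{equation}
This is regularized online kernel learning \cite{TY}, with $\lambda_t$ determined by the growth.

\section{Main Results and Discussion}\label{sec3}

The first three assumptions are those of \cite{CGS}.

\begin{assumption}\label{a1}
The activation $\sigma$ is $C^2$, with $|\sigma'|,|\sigma''|\le C_\sigma$ and $|\sigma(u)|\le1+|u|$.
\end{assumption}
\begin{assumption}\label{a2}
The support of $\rho_{\mathcal X}$ is the unit ball, $|y|\le1$, and $\gamma\in[0,1]$.
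\end{assumption}
\begin{assumption}[Source condition]\label{a3}
$\|L^{-r}g_\rho\|_\rho<\infty$ for some $\frac12<r\le1$. In particular $g_\rho\in\HH$.
\end{assumption}
\begin{assumption}[Capacity condition]\label{a4}
For some $0<\beta\le1$, $\sum_i\mu_i/(\mu_i+\lambda)\le C_\beta\lambda^{-\beta}$ for all $\lambda>0$.
\end{assumption}

Put $\kappa^2=4+2C_\sigma^2$. Since $\sum_i\mu_i\le\kappa^2$, Assumption~\ref{a4} is no restriction when $\beta=1$. We first consider polynomial schedules with a constant $\eta>0$:
\begin{equation}\label{sched}
\eta t^{-\theta}\le\eta_t\le\frac{t^{-\theta}}{4\kappa^2},\qquad m_t=\lceil m_1t^\alpha\rceil,\qquad \frac\beta{1+\beta}<\theta<1 .
\end{equation}
Write $\vartheta=\max\{0,1-2\theta\}$, which vanishes in the range $\theta>\frac12$ of \cite{CGS}. For these schedules, constants $C$ depend only on $C_\sigma,C_\beta,\beta,r,\|L^{-r}g_\rho\|_\rho,\eta,\theta,\alpha$. They do not depend on $d$, $T$, $m_1$ or $\delta$. Probabilities and expectations refer to both the samples and the initialization.

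\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a4} and \eqref{sched} hold, with $\alpha>1-\theta+\vartheta$. There is a constant $C_*$ such that, if $0<\delta<1$ and $m_1\ge C_*\delta^{-3}$, then there is an event $\Omega$ of probability at least $1-\delta$ for which
\[
\E\big[\|g_T-f_T\|_\rho^2\one_\Omega\big]\le C\delta^{-2}\,\frac{T^{2\vartheta}\log^5M_T}{M_T}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

\begin{remark}
Take $\alpha=2$ and $\eta_t=\eta(t+1)^{1-\theta}/t$, with $\theta>\frac12$ and $\eta\le1/(8\kappa^2)$. Then $\tilde\eta_t=\eta(t+1)^{-\theta}$ and $\lambda_t=\eta^{-1}(t+1)^{-(1-\theta)}$. So \eqref{ref} is precisely the reference algorithm of \cite{CGS}, run with the limiting kernel. A quadratically growing network with no penalty reproduces it up to a squared error $O(T^{-2}\log^5T)$.
\end{remark}

\begin{corollary}\label{cor1}
In Theorem~\ref{thm1}, take $\beta=1$, $\theta=\frac{2r}{2r+1}$ and any $\alpha>\frac{2r}{2r+1}$. Then
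\[
\E\big[\|g_T-g_\rho\|_\rho^2\one_\Omega\big]\le C\,T^{-\frac{2r}{2r+1}}\qquad\text{for all }T\ge1 .
\]
\end{corollary}

The last iterate contains more information than the function $g_T$. Give the older half of the pairs a plus sign and the younger half a minus sign:
\begin{equation}\label{flip}
\widehat g_T=\frac1{Z_T}\sum_{j\le m_T}\omega_j\,\psi_j(u_{j,T}),\qquad \omega_j=\operatorname{sign}(m_T+1-2j).
\end{equation}
The normalization is deterministic. With $m_0=0$ and $\bar\omega(0)=1$, it is defined by
\begin{equation}\label{Z}
\bar\omega(n)=\min\Big\{1,\frac{m_T}n-1\Big\},\qquad \pi_t=\bar\omega(m_{t-1})-\bar\omega(m_t),\qquad Z_T=\sum_{t=1}^T\pi_ts_t .
\end{equation}
The network $\widehat g_T$ is used for prediction only, and training continues unchanged.

\begin{theorem}\label{thm2}
In Theorem~\ref{thm1}, take $\theta=1-\frac1{2r+\beta}$ and $\alpha>\frac{2r+1}{2r+\beta}+2\vartheta$. Then
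\[
\E\big[\|\widehat g_T-g_\rho\|_\rho^2\one_\Omega\big]\le C\,T^{-\frac{2r}{2r+\beta}}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

The choice $\alpha=4$ is always admissible, and $\alpha=2$ is admissible when $2r+\beta\ge2$. The mechanism is that recent samples move old and young pairs alike, so their noise cancels in \eqref{flip}. For $d\ge2$, Assumption~\ref{a4} holds automatically with $\beta=\frac{d-1}{d+1}$ (Lemma~\ref{lemB}). Theorem~\ref{thm2} therefore gives a strictly faster rate than \cite{CGS} under Assumptions \ref{a1}--\ref{a3} alone, with a constant depending on $d$.

For $\theta>\frac12$, Theorem~\ref{thm1} covers all $\alpha>1-\theta$. Our last result treats slower growth. Let $t_j=\min\{t:m_t\ge j\}$ be the birth time of pair $j$. Suppose that
\begin{equation}\label{slow}
m_1=1,\qquad m_{t+1}-m_t\in\{0,1\},\qquad \sum_{t_j\le t<t_{j+1}}\eta_t\ge c_*\quad\text{whenever }t_{j+1}<\infty .
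\end{equation}
This only asks for some training between consecutive births. For $\eta_t=\eta t^{-\theta}$ it holds, with a suitable $c_*$, for $m_t=\lceil t^\alpha\rceil$ whenever $0<\alpha\le1-\theta$. It also allows arbitrarily long gaps between births.

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, and fix $1\le D<\infty$, $\frac12<\theta<1$ and $c_*>0$. There are positive constants $\eta_*$ and $C$, depending only on $C_\sigma,D,\theta,c_*$, with the following property. If $0<\eta_t\le\eta_*t^{-\theta}$ and \eqref{slow} holds, then for all $T\ge1$ and all $f\in\HH$,
\[
\big(\E\|g_T-g_\rho\|_\rho^2\big)^{1/2}\le\Big(1+\frac C{\log M_T}\Big)\|f-g_\rho\|_\rho+C\big(1+\|f\|_\HH^2\big)\frac{\log M_T}{\sqrt{M_T}} .
\]
In particular, $M_t\to\infty$ implies $\limsup_T\E\|g_T-g_\rho\|_\rho^2\le\inf_{f\in\HH}\|f-g_\rho\|_\rho^2$. If $g_\rho\in\HH$, the excess risk is $O(\log^2M_T/M_T)$.
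\end{theorem}

We compare these results with the closest work.
\begin{itemize}
\item In \cite{CGS}, the squared distance to the reference SGD is bounded by a multiple of $T^{6(1-\theta)}/M$. In the same range of $\theta$, Theorem~\ref{thm1} has only logarithms in the numerator. Corollary~\ref{cor1} reaches, up to an arbitrarily small loss, the width exponent that \cite{NM1} obtained for batch training with $\beta=1$.
\item Theorem~\ref{thm2} attains the rate of \cite{NS} in one pass, with polynomial width, no horizon and no stored average. Explicit averaging with horizon-free steps is known to be effective for linear models \cite{DB,Met}. Here the average is recovered from the ages of the neurons.
\item The results of \cite{CGS,NS,NM1,NM2,ZW} require the width to exceed a function of the training time, which keeps the network near its linearization. Theorem~\ref{thm3} has no such condition. Each pair may move by the distance $D$, so the tangent kernel is allowed to change by order one.
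\end{itemize}

Some limitations remain. Theorems~\ref{thm1} and~\ref{thm2} bound expectations on an event that involves the samples, and their tuned step sizes depend on $r$ and $\beta$. We do not prove that the growth exponents are optimal, and the width in Theorem~\ref{thm2} exceeds the batch width of \cite{NM1}. We also do not know whether the projection in Theorem~\ref{thm3} can be removed.

\section{Proof of Main Results}\label{sec4}

The proofs adapt several known devices. These are a sampled infinite-width comparator \cite{JT}, synchronous coupling with independent particles \cite{Sz}, and the Moreau envelope as a Lyapunov function for weakly convex problems \cite{DD}. Letting the envelope parameter increase towards the final time is related to the moving comparators of \cite{ZG}.

\subsection{Error Decomposition}

A parameter vector is a finitely supported sequence $u=(u_j)_{j\ge1}$ with Euclidean norm $\|u\|$. Define
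\[
G(u)=\sum_j\psi_j(u_j),\qquad Ju=\sum_j\langle\varphi_j(\cdot),u_j\rangle .
\]
Let $\nabla_t$ be the gradient in the first $m_t$ blocks, and put $\Phi_t=\nabla_tG(0)$. With $K=2C_\sigma$, Lemma~\ref{lemA} gives, for all $u$ and $x$,
\begin{equation}\label{basic}
\|\Phi_t(x)\|\le\kappa s_t,\qquad \|\nabla_tG(u)(x)-\Phi_t(x)\|\le K\|u\|,\qquad \|G(u)-Ju\|_\infty\le\tfrac K2\|u\|^2 .
\end{equation}
Put $h_t=\eta_t/m_t$, $F_t=s_tf_t$ and $E_t=G(u_t)-s_tg_\rho$. Before projection, the network update is $u_t-h_t\xi_t$, and the two algorithms are described by
\begin{equation}\label{upd}
\xi_t=\big(G(u_t)(x_t)-s_ty_t\big)\nabla_tG(u_t)(x_t),\qquad F_{t+1}=F_t-\eta_t\big(F_t(x_t)-s_ty_t\big)k_{x_t}.
\end{equation}
Let $\E_t$ denote expectation over $z_t$ alone. Since $|y|\le1$,
\begin{equation}\label{res}
\E_t\big(G(u_t)(x_t)-s_ty_t\big)^2\le\|E_t\|_\rho^2+m_t .
\end{equation}
We also write $\ell(m)=1+\log m$, $\ell_t=\ell(m_t)$ and $\epsilon_j=\sqrt j-\sqrt{j-1}\le j^{-1/2}$.

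The weights $\pi_t$ in \eqref{Z} are nonnegative, sum to one, and vanish unless $m_t>m_T/2$. Hence $Z_T\ge s_T/\sqrt2$, and $\bar f_T=Z_T^{-1}\sum_{t\le T}\pi_tF_t$ is a tail average of the $f_t$. We decompose
\begin{equation}\label{dec}
g_T-g_\rho=(g_T-f_T)+(f_T-g_\rho),\qquad \widehat g_T-g_\rho=(\widehat g_T-\bar f_T)+(\bar f_T-g_\rho).
\end{equation}
In each identity, the first term is the \emph{dynamical error} and the second is the \emph{reference SGD error}.

\subsection{Estimation of the Dynamical Error}

In this subsection the hypotheses of Theorem~\ref{thm1} hold. Put $A_t=\ell_t^2t^\vartheta$. We use repeatedly that $m_1t^\alpha\le m_t\le2m_1t^\alpha$.

\begin{proposition}\label{conf}
There are a number $B$ with $1\le B\le C/\delta$ and a stopping time $\tau$ such that $\Omega=\{\tau=\infty\}$ has probability at least $1-\delta$. Moreover,
\[
\|u_t\|^2\le2BA_t\quad\text{for }t<\tau,\qquad \sum_{t\le T}h_t\,\E\big[\|E_t\|_\rho^2\one_{t<\tau}\big]\le CA_T\quad\text{for all }T .
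\]
\end{proposition}

\begin{proof}
Let $\zeta$ represent $g_\rho$ as in \eqref{rep}. Put $v_j=\epsilon_j\zeta(b_j^{(0)})$ and $v^t=(v_1,\dots,v_{m_t},0,\dots)$. Since $\sum_{j\le m_t}\epsilon_j=s_t$, independence gives $\E\|Jv^t-s_tg_\rho\|_\rho^2\le C\ell_t$. Define
\[
X_t=\frac{\|u_t-v^t\|^2+\|v^t\|^2}{A_t},\qquad \tau=\inf\{t:X_t>B\}.
\]
The filtration is generated by all initial weights and by $z_1,\dots,z_{t-1}$. We will fix $B\le C/\delta$ below. Taking $C_*$ large then makes $B^2\ell(m_1)^2/m_1$ as small as we wish. Since $\alpha>\vartheta$, we may assume that $2K^2BA_t\le\kappa^2m_t$ for all $t$.

Let $t<\tau$. Then $\|u_t\|^2\le2BA_t$, so $\|\nabla_tG(u_t)(x)\|\le2\kappa s_t$ by \eqref{basic}. From \eqref{res} and $4\kappa^2\eta_t\le1$ we get
\[
h_t^2\,\E_t\|\xi_t\|^2\le h_t\|E_t\|_\rho^2+4\kappa^2\eta_t^2 .
\]
Again by \eqref{basic}, $\langle u_t-v^t,\nabla_tG(u_t)\rangle=E_t+R_t$, where $\|R_t\|_\rho\le\|Jv^t-s_tg_\rho\|_\rho+3KBA_t$. Therefore
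\[
\E_t\|u_{t+1}-v^t\|^2\le\|u_t-v^t\|^2-\tfrac12h_t\|E_t\|_\rho^2+2h_t\|R_t\|_\rho^2+4\kappa^2\eta_t^2 .
\]
The birth of pair $j$ adds $2|v_j|^2$ to the numerator of $X_t$, at a time when the denominator is at least $\ell(j)^2$. Since $A_t$ is nondecreasing, summation gives
\[
\E X_{(T+1)\wedge\tau}+\frac12\sum_{t\le T}\frac{h_t}{A_t}\E\big[\|E_t\|_\rho^2\one_{t<\tau}\big]
\le\sum_j\frac{2\|g_\rho\|_\HH^2}{j\,\ell(j)^2}+4\kappa^2\sum_t\frac{\eta_t^2}{A_t}+CB^2\sum_th_tA_t .
\]
The first two series total at most a constant $C_0$, because $2\theta+\vartheta\ge1$ and $\ell_t\ge1+\alpha\log t$. Since $\alpha>1-\theta+\vartheta$, the last term is at most $CB^2\ell(m_1)^2/m_1\le1$. Take $B=(C_0+1)/\delta$. Markov's inequality gives $\mathbb P(\tau\le T+1)\le\delta$ for every $T$. The second term on the left gives the bound on the residuals.
\end{proof}

We next introduce linearized pairs driven by the reference residuals. Let $\bar u_1=0$ and
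\[
\bar u_{t+1}=\bar u_t-h_t\big(F_t(x_t)-s_ty_t\big)\Phi_t(x_t).
\]
For the signs in \eqref{flip}, put $J_\omega u=\sum_{j\le m_T}\omega_j\langle\varphi_j(\cdot),u_j\rangle$.

\begin{lemma}\label{ghost}
$\E\|J\bar u_T-F_T\|_\rho^2\le C\ell_T$ and $\E\|J_\omega\bar u_T-Z_T\bar f_T\|_\rho^2\le C\ell_T$.
\end{lemma}

\begin{proof}
Condition on the samples. The blocks $\bar u_{j,T}$ are then independent. By \eqref{upd} and the definition of $k$, the function $\langle\varphi_j(\cdot),\bar u_{j,T}\rangle$ has conditional mean
\[
H_j=\sum_{t=t_j}^{T-1}\frac{F_{t+1}-F_t}{m_t},
\]
and $|\bar u_{j,T}|^2$ has conditional mean $\|H_j\|_\HH^2$.

Proposition~\ref{kern}(a) below, whose proof does not use this subsection, gives $(\E\|F_t\|_\HH^2)^{1/2}\le Cs_t$. Also $s_t\le Cs_{t-1}$ for $t\ge2$. Summation by parts yields
\[
\big(\E\|H_j\|_\HH^2\big)^{1/2}\le\frac C{s_{t_j}}+C\sum_{t>t_j}s_{t-1}\Big(\frac1{s_{t-1}^2}-\frac1{s_t^2}\Big)\le\frac C{s_{t_j}}\le\frac C{\sqrt j}.
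\]
The expected conditional variances of $J\bar u_T$ and $J_\omega\bar u_T$ are thus at most $C\kappa^2\sum_{j\le m_T}1/j\le C\ell_T$.

It remains to identify the conditional means. First, $\sum_jH_j=F_T$. Second, a direct count gives $n^{-1}\sum_{j\le n}\omega_j=\bar\omega(n)$ for $1\le n\le m_T$. Using $F_1=0$ and $\bar\omega(m_T)=0$, we obtain
\[
\sum_j\omega_jH_j=\sum_{t<T}\bar\omega(m_t)(F_{t+1}-F_t)=\sum_{t\le T}\pi_tF_t .\qedhere
\]
\end{proof}

\begin{proposition}\label{dyn}
For every $T\ge1$,
\[
\E\big[\|g_T-f_T\|_\rho^2\one_\Omega\big]\le\frac{CB^2A_T^2\ell_T}{m_T},\qquad
\E\big[\|\widehat g_T-\bar f_T\|_\rho^2\one_\Omega\big]\le\frac{CB^2A_T^2\ell_T\,T^{1-\theta}}{m_T}.
\]
\end{proposition}

\begin{proof}
Define
\begin{align*}
q_t&=\big(G(u_t)-Ju_t+J\bar u_t-F_t\big)\one_{t<\tau},\\
p_t&=\big(G(u_t)(x_t)-s_ty_t\big)\big(\nabla_tG(u_t)(x_t)-\Phi_t(x_t)\big)\one_{t<\tau},
\end{align*}
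and $\bar p_t=\E_tp_t$. Let $w_1=0$ and
\begin{equation}\label{w}
w_{t+1}=w_t-h_t\,(Jw_t+q_t)(x_t)\,\Phi_t(x_t)-h_tp_t .
\end{equation}
On $\Omega$ we have $w_t=u_t-\bar u_t$ and $s_t(g_t-f_t)=Jw_t+q_t$ for all $t$.

By \eqref{basic} and \eqref{res}, on $\{t<\tau\}$,
\[
\|\bar p_t\|\le K\|u_t\|\,\|E_t\|_\rho,\qquad \E_t\|p_t\|^2\le K^2\|u_t\|^2\big(\|E_t\|_\rho^2+m_t\big).
\]
Proposition~\ref{conf} and Lemma~\ref{ghost} therefore give, with $Y=CB^2A_T^2$,
\begin{equation}\label{inputs}
\max_{t\le T}\E\|q_t\|_\rho^2\le Y,\qquad \sum_{t\le T}h_t\E\|\bar p_t\|^2\le Y,\qquad \max_{t\le T}h_t\E\|p_t\|^2\le Y .
\end{equation}
Let $v$ be supported on the first $m_t$ blocks and not depend on $z_t$. Put $U=J(w_t-v)$ and $\Delta=\|w_t-v\|^2$. Expanding \eqref{w} gives
\begin{equation}\label{step}
\begin{aligned}
\E_t\|w_{t+1}-v\|^2\le{}&\Delta-2h_t\langle U,Jw_t+q_t\rangle_\rho+2h_t\sqrt\Delta\,\|\bar p_t\|\\
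&+2\kappa^2\eta_th_t\|Jw_t+q_t\|_\rho^2+2h_t^2\E_t\|p_t\|^2 .
\end{aligned}
\end{equation}

\emph{The last iterate.} Put $\nu_t=(\sum_{i=t}^Th_i)^{-1}$ and
\[
V_t=\min_v\big\{\|Jv\|_\rho^2+\nu_t\|w_t-v\|^2\big\},
\]
where $v$ is supported on the first $m_t$ blocks. Apply \eqref{step} to the minimizer. Its first-order condition gives $\langle U,Jv\rangle_\rho=\nu_t\Delta$. Write $Jw_t=U+Jv$ and use the inequalities
\begin{gather*}
2|\langle U,q_t\rangle_\rho|\le\|U\|_\rho^2+\|q_t\|_\rho^2,\qquad 2\sqrt\Delta\,\|\bar p_t\|\le\nu_t\Delta+\|\bar p_t\|^2/\nu_t,\\
\|Jw_t+q_t\|_\rho^2\le2\|U\|_\rho^2+4\|Jv\|_\rho^2+4\|q_t\|_\rho^2 .
\end{gather*}
Since $4\kappa^2\eta_t\le1$, the terms in $\|U\|_\rho^2$ have a nonpositive sum. Hence
\[
\E_t\|w_{t+1}-v\|^2\le(1-\nu_th_t)\Delta+h_t\Big(3\|q_t\|_\rho^2+8\kappa^2\eta_t\|Jv\|_\rho^2+\frac{\|\bar p_t\|^2}{\nu_t}+2h_t\E_t\|p_t\|^2\Big).
\]
For $t<T$ put $\chi_t=\nu_{t+1}h_t$. Then $\nu_{t+1}(1-\nu_th_t)=\nu_t$ and $\nu_{t+1}/\nu_t=1+\chi_t$. The steps $h_i$ with $t\le i\le2t$ are comparable, so $\chi_t\le C/\min\{t,T-t\}$. The vector $v$ remains admissible at time $t+1$, and thus
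\[
\E V_{t+1}\le(1+8\kappa^2\eta_t\chi_t)\,\E V_t+5\chi_tY+Ch_t\E\|\bar p_t\|^2 .
\]
We have $V_1=0$, $\sum_{t<T}\eta_t\chi_t\le C$ and $\sum_{t<T}\chi_t\le C\ell_T$. It follows that $\E V_T\le CY\ell_T$. Finally $\nu_T\ge\kappa^2m_T$, so $\|Jw_T\|_\rho^2\le2V_T$. This proves the first assertion. Applying the same argument at earlier times also gives
\begin{equation}\label{Jw}
\max_{t\le T}\E\|Jw_t\|_\rho^2\le CY\ell_T .
\end{equation}

\emph{The signed network.} Let $S$ be the birth time of the first pair with $\omega_j\ne1$. The vector $w_S$ vanishes on that block and on all later ones. Hence
\[
\|J_\omega w_T\|_\rho\le\|Jw_T\|_\rho+2\kappa s_T\|w_T-w_S\| .
\]
Since $m_S>m_T/2$, we have $H:=\sum_{t=S}^Th_t\le CT^{1-\theta}/m_T$. Apply \eqref{step} with $v=w_S$, and use $2\sqrt\Delta\,\|\bar p_t\|\le\Delta/H+H\|\bar p_t\|^2$. By \eqref{inputs} and \eqref{Jw}, for $S\le t<T$,
\[
\E\|w_{t+1}-w_S\|^2\le\Big(1+\frac{h_t}H\Big)\E\|w_t-w_S\|^2+Ch_tY\ell_T+Hh_t\E\|\bar p_t\|^2 .
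\]
Thus $\E\|w_T-w_S\|^2\le CHY\ell_T$, and $\E\|J_\omega w_T\|_\rho^2\le CT^{1-\theta}Y\ell_T$. On $\Omega$,
\[
Z_T(\widehat g_T-\bar f_T)=\Big(\sum_j\omega_j\psi_j(u_{j,T})-J_\omega u_T\Big)+J_\omega w_T+\big(J_\omega\bar u_T-Z_T\bar f_T\big).
\]
The first bracket is bounded by $\frac K2\|u_T\|^2\le KBA_T$, and the last is controlled by Lemma~\ref{ghost}. Dividing by $Z_T\ge s_T/\sqrt2$ completes the proof.
\end{proof}

\subsection{Estimation of the Reference SGD Error}

The following estimates use standard spectral arguments \cite{TY,DB}. We give the proof because \eqref{ref} involves an arbitrary growth exponent and integer widths.

\begin{proposition}\label{kern}
Suppose that Assumptions \ref{a1}--\ref{a4} and \eqref{sched} hold, with $\alpha>0$.
\begin{enumerate}
\item[(a)] $\sup_t\E\|f_t\|_\HH^2\le C$.
\item[(b)] If $\alpha>\max\{\theta,2r(1-\theta)\}$, then $\E\|f_T-g_\rho\|_\rho^2\le C\big(T^{-2r(1-\theta)}+T^{-\theta}\big)$.
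\item[(c)] If $\alpha>\max\{1,2r(1-\theta)\}$, then $\E\|\bar f_T-g_\rho\|_\rho^2\le C\big(T^{-2r(1-\theta)}+T^{\beta(1-\theta)-1}\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Pi_{t,T}(\mu)=\prod_{i=t}^{T-1}(1-\eta_i\mu)$, with empty products equal to one, and $s_0=0$. The variables
\[
\mathcal B_t=L(f_t-g_\rho)-(f_t(x_t)-y_t)k_{x_t}
\]
are martingale differences. Iterating \eqref{upd} gives
\begin{equation}\label{duh}
F_T-s_Tg_\rho=-e_T(L)g_\rho+\sum_{t<T}\eta_ts_t\Pi_{t+1,T}(L)\mathcal B_t,\qquad e_T=\sum_{t=1}^T(s_t-s_{t-1})\Pi_{t,T}.
\end{equation}
Note that $0\le e_T\le s_T$ on $[0,\kappa^2]$. Also $\E\,\mathcal B_t\otimes\mathcal B_t\preceq\Sigma_tL$, where $\Sigma_t=2+2\kappa^2\E\|f_t\|_\HH^2$. So, for any bounded function $Q$,
\begin{equation}\label{tr}
\E\|Q(L)\mathcal B_t\|_\HH^2\le\Sigma_t\sum_i\mu_iQ(\mu_i)^2,\qquad \E\|Q(L)\mathcal B_t\|_\rho^2\le\Sigma_t\sum_i\mu_i^2Q(\mu_i)^2 .
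\end{equation}
Let $n$ range over those of the numbers $T,T/2,T/4,\dots$ that are at least one. The intervals $(n/2,n]$ partition $\{1,\dots,T\}$. For $t<T$ we have $\eta_t\mu\Pi_{t+1,T}=\Pi_{t+1,T}-\Pi_{t,T}$. Telescoping, or bounding the products by one, gives
\begin{equation}\label{block}
\sum_{n/2<t\le n}\eta_t\mu\,\Pi_{t+1,T}(\mu)\le C\min\{1,\mu n^{1-\theta}\},\qquad 0\le\mu\le\kappa^2 .
\end{equation}

(a) Assumption~\ref{a4} gives $\sum_i\min\{1,\mu_i/\lambda\}\le2C_\beta\lambda^{-\beta}$. By \eqref{duh}--\eqref{block},
\[
\E\|f_T\|_\HH^2\le\|g_\rho\|_\HH^2+C\max_{t<T}\Sigma_t\sum_n\Big(\frac nT\Big)^\alpha n^{-\theta+\beta(1-\theta)} .
\]
The sum tends to zero as $T\to\infty$, because $\theta>\beta(1-\theta)$. Induction on $T$ shows that $\Sigma_T$ is bounded.

(b) Put $\tilde s_t=\sqrt{m_1}\,t^{\alpha/2}$, so that $0\le s_t-\tilde s_t\le1$. Since $\Pi_{t,T}$ is nondecreasing in $t$, summation by parts shows that replacing $s$ by $\tilde s$ changes $e_T$ by at most one. On $(n/2,n]$ we have $\tilde s_t-\tilde s_{t-1}\le C\tilde s_nn^{\theta-1}\eta_t$. Using \eqref{block} and $\min\{1,x\}\le x^{1-r}$, we get
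\[
\mu^re_T(\mu)\le C+C\sum_n\tilde s_nn^{-r(1-\theta)}\le Cs_TT^{-r(1-\theta)},
\]
since $\alpha>2r(1-\theta)$. The source condition now gives
\begin{equation}\label{bias}
\|\E f_T-g_\rho\|_\rho\le CT^{-r(1-\theta)} .
\end{equation}
By (a), \eqref{tr}, \eqref{block} and $\sum_i\mu_i\le\kappa^2$,
\[
\E\|f_T-\E f_T\|_\rho^2\le C\sum_n\Big(\frac nT\Big)^\alpha n^{-\theta}\le CT^{-\theta}.
\]

(c) The function $\bar f_T$ is a convex combination of iterates $f_t$ with $t\ge4^{-1/\alpha}T$. Hence \eqref{bias} also bounds its bias. The function $\bar\omega$ is $4/m_T$-Lipschitz and $\alpha>1$, so $\pi_t\le C/T$. By \eqref{duh},
\[
Z_T(\bar f_T-\E\bar f_T)=\sum_{t<T}\eta_ts_tQ_t(L)\mathcal B_t,\qquad Q_t=\sum_{i=t+1}^T\pi_i\Pi_{t+1,i}.
\]
Put $\lambda=T^{\theta-1}$. Since $\eta_i\ge\eta T^{-\theta}$ for $i\le T$, summing a geometric series gives $Q_t(\mu)\le C\min\{1,\lambda/\mu\}$. Therefore $\sum_i\mu_i^2Q_t(\mu_i)^2\le C\lambda^{2-\beta}$. Also $\sum_{t<T}\eta_t^2m_t\le Cm_TT^{1-2\theta}$. By \eqref{tr}, the variance of $\bar f_T$ is at most $CT^{1-2\theta}\lambda^{2-\beta}=CT^{\beta(1-\theta)-1}$.
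\end{proof}

\subsection{Estimation of the Error under Slow Growth}\label{slowsec}

In this subsection the hypotheses of Theorem~\ref{thm3} hold, and constants depend only on $C_\sigma,D,\theta,c_*$. Let $\mathcal U_m$ be the set of vectors supported on the first $m$ blocks, with every block of norm at most $D$. Put $\kappa_D=\kappa+KD$ and $K_D=K(1+D)/2$. By Lemma~\ref{lemA}, $|\nabla\psi_j|\le\kappa_D$ on the ball of radius $D$. Moreover, for $u,v\in\mathcal U_m$,
\begin{equation}\label{tay}
\|G(u)-G(v)-\langle\nabla G(u),u-v\rangle\|_\infty\le K_D\|u-v\|^2 .
\end{equation}
Define $N_m(v)=(1+\|G(v)-\sqrt m\,g_\rho\|_\rho^2)^{1/2}$ and
\[
V_{m,\nu}(u)=\min_{v\in\mathcal U_m}\Big\{\big(N_m(v)+K_D\|u-v\|^2\big)^2+\nu\|u-v\|^2\Big\}.
\]
For a minimizer $v$, write $\Delta=\|u-v\|^2$ and $W=N_m(v)+K_D\Delta$. Comparison with the choice $v=u$ shows that, for $m\ge1$,
\begin{equation}\label{cmp}
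W^2+\nu\Delta\le N_m(u)^2,\qquad 1\le W\le N_m(u)\le Cm .
\end{equation}
We will show that training increases this potential only through terms of order $\eta_t^2$, wherever the old pairs are. Each birth has a small cost because the new pair is independent of the past.

\begin{lemma}[A training step]\label{train}
If $\eta_*$ is small enough, $\nu,\nu'>0$ and $1/\nu=1/\nu'+h_t$, then
\[
\E_tV_{m_t,\nu'}(u_{t+1})\le\Big(1+C\eta_t^2\Big(1+\frac{\nu'}{m_t}\Big)\Big)V_{m_t,\nu}(u_t)+C\nu'\eta_t^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$ from $u,m,h,\xi$. Let $v$ be a minimizer for $V_{m,\nu}(u)$, and put $N=N_m(u)$. By \eqref{tay} and the Cauchy--Schwarz inequality,
\begin{align*}
\E_t\langle u-v,\xi\rangle&\ge\langle E_t,G(u)-G(v)\rangle_\rho-K_D\Delta\|E_t\|_\rho\\
&\ge N^2-N\,N_m(v)-K_D\Delta N=N(N-W).
\end{align*}
By \eqref{cmp},
\[
2N(N-W)=(N-W)^2+N^2-W^2\ge(N-W)^2+\nu\Delta .
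\]
By \eqref{res} and $N^2\le2(N-W)^2+2W^2$,
\[
h^2\E_t\|\xi\|^2\le\kappa_D^2\eta_t\big(2h(N-W)^2+2hW^2+\eta_t\big).
\]
Choose $\eta_*$ so that $2(5+K_D)\kappa_D^2\eta_*\le1$. The last three displays give
\begin{equation}\label{Xi}
\Xi:=\E_t\big[-2h\langle u-v,\xi\rangle+(5+K_D)h^2\|\xi\|^2\big]\le-h\nu\Delta+C\eta_t^2\Big(1+\frac{W^2}m\Big).
\end{equation}

Put $\Delta'=\|u-h\xi-v\|^2$ and $W'=N_m(v)+K_D\Delta'$. Projection is nonexpansive, so $V_{m,\nu'}(u_{t+1})\le W'^2+\nu'\Delta'$. Since $m\le t$, we have $h\|\xi\|\le C\eta_t\sqrt m\le1$ after decreasing $\eta_*$. Consequently
\[
K_D^2(\Delta'-\Delta)^2\le K_D^2(8\Delta+2)h^2\|\xi\|^2\le2K_DW(4+K_D)h^2\|\xi\|^2 .
\]
Expanding $W'^2$ gives $\E_tW'^2\le W^2+2K_DW\Xi$. Also $\E_t\Delta'\le\Delta+\Xi$. Using \eqref{Xi} and $\nu'(1-h\nu)=\nu$, we obtain
\[
\E_t\big[W'^2+\nu'\Delta'\big]\le W^2+\nu\Delta+C\eta_t^2(W+\nu')\Big(1+\frac{W^2}m\Big).
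\]
Finally, $W(1+W^2/m)\le CW^2$ by \eqref{cmp}.
\end{proof}

\begin{lemma}[A birth]\label{birth}
Fix $f\in\HH$, $\nu>0$, $u\in\mathcal U_{j-1}$ and the first $j-1$ initial weights. Put $\Lambda=\|f\|_\HH^2$. The expectation over $b_j^{(0)}$ satisfies
\[
\E V_{j,\nu}(u)\le\Big(V_{j-1,\nu}(u)^{1/2}+\epsilon_j\|f-g_\rho\|_\rho+\frac{C\Lambda}j\Big)^2+\frac{\nu\Lambda}j .
\]
\end{lemma}

\begin{proof}
Let $v$ be a minimizer for $V_{j-1,\nu}(u)$, and let $\zeta$ represent $f$. Extend $v$ by the block
\[
v_j=\epsilon_j\zeta(b_j^{(0)})\,\one\big\{\epsilon_j|\zeta(b_j^{(0)})|\le1\big\},
\]
and put $\Psi=\psi_j(v_j)$. Then $\E|v_j|^2\le\Lambda/j$ and $\|\Psi\|_\infty\le\kappa_D|v_j|\le\kappa_D$. In the mean of $\Psi$, linearization costs at most $K\Lambda/(2j)$ and truncation costs at most $\kappa\Lambda/j$. Hence $\|\E\Psi-\epsilon_jf\|_\infty\le C\Lambda/j$. Define
\[
\widetilde W=\Big(1+\big\|G(v)-\sqrt{j-1}\,g_\rho+\Psi-\E\Psi\big\|_\rho^2\Big)^{1/2}+K_D\Delta .
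\]
The square of the first summand has mean at most $N_{j-1}(v)^2+\kappa_D^2\Lambda/j$. Since $N_{j-1}(v)\ge1$, Minkowski's inequality gives $(\E\widetilde W^2)^{1/2}\le W+C\Lambda/j$. Also $\widetilde W\le W+2\kappa_D\le CW$ and $|v_j|\le1$. Expanding the square therefore gives
\[
\E\big(\widetilde W+K_D|v_j|^2\big)^2\le(W+C\Lambda/j)^2 .
\]
For the extended vector, $\Delta$ becomes $\Delta+|v_j|^2$, and $W$ becomes at most
\[
\widetilde W+K_D|v_j|^2+\epsilon_j\|f-g_\rho\|_\rho+C\Lambda/j .
\]
Apply Minkowski's inequality again, followed by $(W+a)^2+\nu\Delta\le(\sqrt{W^2+\nu\Delta}+a)^2$ for $a\ge0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm1}--\ref{thm3} and Corollary~\ref{cor1}}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Substitute $B\le C/\delta$ and $A_T=\ell_T^2T^\vartheta$ in Proposition~\ref{dyn}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1} and Theorem~\ref{thm2}]
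Since $m_1\ge C_*\delta^{-3}$, we have
\[
\frac{B^2A_T^2\ell_T}{m_T}\le CT^{2\vartheta-\alpha}\log^5(eT).
\]
In Corollary~\ref{cor1}, $\vartheta=0$ and $\alpha>\theta=2r(1-\theta)>1-\theta$. The claim follows from \eqref{dec}, Proposition~\ref{dyn} and Proposition~\ref{kern}(b).

In Theorem~\ref{thm2}, the inequality $\theta>\beta/(1+\beta)$ follows from $r>\frac12$. The hypothesis on $\alpha$ reads $\alpha>(2r+1)(1-\theta)+2\vartheta$, and its right side is at least one. Thus Propositions~\ref{dyn} and~\ref{kern}(c) apply. The dynamical error is at most $CT^{1-\theta+2\vartheta-\alpha}\log^5(eT)\le CT^{-2r(1-\theta)}$. Both terms in Proposition~\ref{kern}(c) equal $T^{-2r/(2r+\beta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Fix $T$, and put $m=m_T$, $\ell=\ell(m)$ and $\Lambda=\|f\|_\HH^2$. For $t\le T$ define
\[
\frac1{\nu_t}=\frac1{m\ell}+\sum_{i=t}^{T-1}h_i .
\]
If $m_t=j\le m-2$, then \eqref{slow} gives $1/\nu_{t+1}\ge c_*\sum_{i=j+1}^{m-1}1/i\ge c_*(m-1-j)/m$. Hence
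\[
\frac{\nu_t}j\le\frac{\nu_{t+1}}j\le\frac2{c_*}\Big(\frac1j+\frac1{m-1-j}\Big).
\]
If $j\ge m-1$, every $\nu_i/j$ is at most $2\ell$. Since $m_t\le t$, it follows that
\begin{equation}\label{nu}
\sum_{j\le m}\frac{\nu_{t_j}}j\le C\ell,\qquad \frac{\nu_{t+1}}{m_t}\le C\log(et)\quad(t<T).
\end{equation}

We next claim that
\begin{equation}\label{noise}
\sum_{t<T}\nu_{t+1}\eta_t^2\le C\ell .
\end{equation}
By \eqref{nu}, $\chi_t=\nu_{t+1}h_t$ is bounded. So $\nu_{t+1}/\nu_t=1+\chi_t\le C$ and $\chi_t\le C\log(\nu_{t+1}/\nu_t)$. The terms with $\nu_t\le1$ thus contribute at most $C\sum_t\eta_t^2\le C$. By \eqref{slow}, $m_t\le Ct^{1-\theta}$, and so $\eta_tm_t\le C$. Each remaining term equals $\eta_tm_t\chi_t\le C\log(\nu_{t+1}/\nu_t)$. These bounds telescope to at most $C\log(m\ell)$, which proves \eqref{noise}.

We now follow the root mean of the potential, starting from the empty network, where it equals one. Call its current value $x$. By Lemmas~\ref{train} and~\ref{birth} and Minkowski's inequality, each step replaces $x^2$ by at most $(\varrho x+a)^2+c$, with the following parameters.
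\begin{itemize}
\item For training step $t$: $\varrho=\varrho_t:=1+C\eta_t^2\log(et)$, $a=0$ and $c=C\nu_{t+1}\eta_t^2$.
\item For the birth of pair $j$: $\varrho=1$, $a=\epsilon_j\|f-g_\rho\|_\rho+C\Lambda/j$ and $c=\nu_{t_j}\Lambda/j$.
\end{itemize}
Such a step turns a bound $x\le P+\sqrt Q$ into the bound $\varrho P+a+\sqrt{\varrho^2Q+c}$. We have $t_j\ge j$ and $\prod_{t\ge j}\varrho_t\le1+Cj^{1/2-\theta}$. With \eqref{nu} and \eqref{noise}, this yields
\begin{align*}
\big(\E V_{m,\nu_T}(u_T)\big)^{1/2}&\le C+\sum_{j\le m}(1+Cj^{1/2-\theta})\Big(\epsilon_j\|f-g_\rho\|_\rho+\frac{C\Lambda}j\Big)+C\sqrt{(1+\Lambda)\ell}\\
&\le\sqrt m\,(1+Cm^{1/2-\theta})\|f-g_\rho\|_\rho+C(1+\Lambda)\ell .
\end{align*}
Finally, let $v$ be a minimizer at time $T$. Since $\nu_T=m\ell$, the Cauchy--Schwarz inequality gives
\[
\sqrt m\,\|g_T-g_\rho\|_\rho\le N_m(v)+\kappa_D\sqrt{m\Delta}\le\Big(1+\frac{\kappa_D^2}\ell\Big)^{1/2}V_{m,\nu_T}(u_T)^{1/2}.
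\]
The stated inequality follows because $m^{1/2-\theta}\le C/\ell$. For the two consequences, let $T\to\infty$ with $f$ fixed, or take $f=g_\rho$.
\end{proof}

\section{Appendix}\label{sec5}

\begin{lemma}\label{lemA}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $v,v'$ and all $x$ in the unit ball,
\[
|\varphi_j(x)|\le\kappa,\qquad |\nabla\psi_j(v)(x)-\nabla\psi_j(v')(x)|\le2C_\sigma(1+|v'|)\,|v-v'| .
\]
\end{lemma}

\begin{proof}
Put $\bar x=(x,\gamma)$, so that $|\bar x|\le\sqrt2$. A neuron $a\sigma(w^\top\bar x)$ has gradient $(\sigma(w^\top\bar x),\,a\sigma'(w^\top\bar x)\bar x)$. At initialization its squared norm is at most $4+2C_\sigma^2$. Between $(a',w')$ and $(a,w)$, the two components change by at most
\[
\sqrt2\,C_\sigma|w-w'|\qquad\text{and}\qquad\sqrt2\,C_\sigma|a-a'|+2C_\sigma|a'|\,|w-w'| .
\]
Since $|a'|\le1+|v'|$, the squared change is at most $8C_\sigma^2(1+|v'|)^2(|a-a'|^2+|w-w'|^2)$. Sum over the two neurons and divide by two.
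\end{proof}

\begin{lemma}\label{lemB}
For $d\ge2$, Assumptions~\ref{a1} and~\ref{a2} imply Assumption~\ref{a4} with $\beta=\frac{d-1}{d+1}$ and with $C_\beta$ depending on $d$ and $C_\sigma$.
\end{lemma}

\begin{proof}
The map $\mathcal J:\zeta\mapsto f$ in \eqref{rep}, with values in $L^2(\rho_{\mathcal X})$, satisfies $\mathcal J\mathcal J^*=L$. Its integral kernel is Lipschitz in $b^{(0)}$, uniformly in $x$. Partition the sphere into at most $Cn$ cells of diameter at most $Cn^{-1/(d-1)}$, and freeze $b^{(0)}$ on each cell. This approximates $\mathcal J$ by an operator of rank at most $Cn$, with Hilbert--Schmidt error at most $Cn^{-1/(d-1)}$. Hence $\sum_{i>Cn}\mu_i\le Cn^{-2/(d-1)}$, and
\[
\sum_i\frac{\mu_i}{\mu_i+\lambda}\le Cn+C\lambda^{-1}n^{-2/(d-1)} .
\]
For $\lambda\le1$, take $n=\lceil\lambda^{-\beta}\rceil$. For $\lambda>1$, use $\sum_i\mu_i\le\kappa^2$.
\end{proof}

\end{document}
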